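# A short proof of causal identification under specificity

Claude

*Autonomous unpublished manuscript*

**Summary.** Miao (2025) showed that causal specificity, a bound on how many effects connect a set of treatments to a set of outcomes, permits nonparametric identification under unmeasured confounding. His theorem has four parts. This paper derives all of them from one lemma and one induction. The lemma says that two models with the same observed distribution share their confounding bridges. The induction changes one treatment at a time. It makes the side conditions in the original statement unnecessary, and it identifies the joint effect of any number of treatments, where the original theorem guarantees two.

**Keywords:** Causal specificity; Completeness; Confounding bridge; Majority rule; Negative control; Unmeasured confounding

## 1. Introduction

In an observational study, an association between a treatment and an outcome may be produced by a common cause that nobody measured. Hill (1965) suggested that a causal reading is more credible when the association is specific, that is, confined to few exposures or few diseases. Miao (2025) made this into a formal assumption about the causal effects in a study with many treatments and many outcomes. His main result, Theorem 5, establishes identification with no parametric model for the outcomes.

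That result joins two lines of work. In the first, known negative controls remove confounding through a bridge function (Miao et al., 2018, 2024), whose uniqueness comes from completeness (Newey and Powell, 2003). In the second, a majority rule replaces knowledge of which effects are null. It has been used for instruments (Kang et al., 2016), outcomes (Wang et al., 2017), treatments (Miao et al., 2023) and proxies (Rakshit et al., 2025). Wu et al. (2023) also let treatments and outcomes act as proxies for each other, under additional conditional independences.

This paper gives a short proof of Miao's theorem in a stronger form. Instead of searching the observed distribution for valid negative controls, I compare two models that both explain it. No integral equation is solved and no vote among candidate solutions is taken. Completeness and each of the two majority rules are used once. The three statements of the original theorem about potential outcomes become a single unconditional statement.

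The ingredients are not new. Comparing two sparse explanations is the usual uniqueness argument behind majority rules, as in Kang et al. (2016). Averaging a bridge equation over the confounder is due to Miao et al. (2018), and nested bridges appear in longitudinal studies (Ying et al., 2023). What I add is the observation that each treatment can use its own negative control outcome, so that no outcome needs to be a control for all of them. Miao's proofs are in a supplement that I have not seen, so my comparisons are with his main text, and Lemma 1 may have a counterpart in that supplement.

Section 2 introduces the setting. Section 3 treats the linear model, which displays the argument in miniature. Section 4 states the main theorem, and Section 5 discusses it. Complete proofs follow in Sections S1–S3.

## 2. Causal specificity

### 2.1. Notation and problem setting

The observed variables are treatments $X=(X_1,\dots,X_K)^{\rm T}$ and outcomes $Y=(Y_1,\dots,Y_P)^{\rm T}$, with $K,P\ge3$. The confounder $U$ is unobserved. For $S\subset\{1,\dots,K\}$, write $X_S$ for the corresponding subvector and $X_{\bar S}$ for the rest. The direct causes of $Y_p$ are indexed by

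$$C_p=\{k: X_k\not\perp Y_p\mid U,X_{\bar k}\}.$$

A quantity is *identified* if it has the same value in any two models that satisfy the stated assumptions and give $(X,Y)$ the same law. Throughout, I consider two such models and mark the objects of the second with a tilde.

### 2.2. The specificity assumption

**Assumption 1** (Causal specificity; Miao, 2025, Assumption 2).

(i) $|C_p\cup C_q|\le (K-1)/2$ for all $p,q$.

(ii) Each $k$ belongs to at most $(P-1)/2$ of the sets $C_1,\dots,C_P$.

Two minorities cannot cover a set. The two parts of the assumption therefore give, respectively,

* **(A)** for any $p,q$, some $k$ lies outside $C_p\cup C_q\cup\tilde C_p\cup\tilde C_q$;
* **(B)** for any $k$, some $q$ satisfies $k\notin C_q\cup\tilde C_q$.

The main proof uses specificity only through (A) and (B).

## 3. Identification under the linear model

Suppose that the variables are centred and that $Y=\beta^{\rm T}X+\alpha^{\rm T}U+\varepsilon$, where $U$ is scalar and $E(\varepsilon\mid X,U)=0$. Assume that $\alpha_1=1$ and that no entry of $\alpha$ or of $\delta=\{E(XX^{\rm T})\}^{-1}E(XU)$ is zero. As in Miao (2025), $k\notin C_p$ amounts here to $\beta_{kp}=0$. The regression of $Y$ on $X$ has coefficients

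$$\Gamma_{kp}=\beta_{kp}+\delta_k\alpha_p. \tag{1}$$

**Proposition 1** (Miao, 2025, Theorem 4). *Under Assumption 1(i), $\Gamma$ determines $\alpha$. Under Assumption 1(i) and (ii), it also determines $\delta$ and $\beta$.*

By (A), the two models agree on the ratio of the confounding effects on any two outcomes. By (B), they then agree on the confounding of each treatment. In the nonparametric model, a bridge function takes the place of the ratio.

## 4. Nonparametric model

### 4.1. Confounding bridges and completeness

Now let

$$Y_p=Y_p(X,U,\varepsilon_p),\qquad \varepsilon_p\perp (X,U),\qquad p=1,\dots,P, \tag{2}$$

with arbitrary structural functions and arbitrary dependence among the errors. The potential outcome is $Y_p(x)=Y_p(x,U,\varepsilon_p)$. Let $f_p(y\mid x,u)$ be the density of $Y_p(x,u,\varepsilon_p)$ with respect to a fixed $\sigma$-finite measure, written $dy$. The density of $Y_p(x)$ given $X=x'$ is

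$$F_p(y;x,x')=\int f_p(y\mid x,u)\,\Pr(U\in du\mid X=x'). \tag{3}$$

In particular, $F_p(y;x',x')$ is the observed density of $Y_p$ given $X=x'$. For a pair $(x,x')$, put $x^S=(x_S,x'_{\bar S})$. This is the treatment received by a unit with $X=x'$ when the coordinates in $S$ are reset to $x_S$.

**Assumption 2** (Miao, 2025, Assumption 4).

(i) Confounding bridge: for $p\ne q$, there is a measurable function $h_{pq}$ such that

$$f_p(y\mid x,u)=\int h_{pq}(y,w,x)\,f_q(w\mid x,u)\,dw. \tag{4}$$

(ii) Completeness: for all $q,k$, if $E\{g(Y_q,X_{\bar k})\mid X\}=0$ almost surely, then $g(Y_q,X_{\bar k})=0$ almost surely.

Two regularity conditions are tacit in the original statement, and I make them explicit.

* **(R1)** Positivity: the law of $(X,U)$ has the same null sets as the product of the marginal laws of $X_1,\dots,X_K,U$.
* **(R2)** Absolute convergence: $\int |h_{pq}(y,w,x^S)|\,F_q(w;x^S,x')\,dw<\infty$ for every $S$.

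Condition (R1) allows treatment values to be combined freely. Condition (R2) says that the usual bridge formula for a potential outcome converges, which is automatic for bounded bridges or finitely valued outcomes. Section S3 shows that the original theorem is false if either condition is dropped.

As usual, statements about densities hold almost everywhere, here with respect to products of the measures above. For discrete variables they hold at every point of the support.

### 4.2. Nonparametric identification

**Theorem 1.** *Under Model (2) and Assumptions 1 and 2, with (R1) and (R2), the following are identified for every $p$:*

*(a) the set $C_p$ of direct causes of $Y_p$;*

*(b) for every $S\subset\{1,\dots,K\}$, the density $F_p(y;x^S,x')$ of $Y_p(x_S,x'_{\bar S})$ given $X=x'$.*

Theorem 1 contains Theorem 5 of Miao (2025). Part (a) is the same in both. His remaining three parts identify the density in (b) under the following respective conditions:

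* $S$ has two elements;
* $S\subset C_p$, and some outcome is unaffected by $X_S$;
* the corresponding density is already identified for some outcome.

None of these conditions is needed. Taking $S=\{1,\dots,K\}$ and averaging over $x'$ also identifies the distribution of $Y_p(x)$ in the whole population.

The reason is as follows. The two models share their bridges, so if they agree on one outcome under an intervention, they agree on all outcomes under that intervention. With no intervention, they agree on all outcomes. Changing one more treatment leaves some outcome untouched in both models, so the agreement persists.

The argument also yields a formula. Let $H_{pq}(x)$ be the integral operator with kernel $h_{pq}(\cdot,\cdot,x)$, and let $H_{pp}(x)$ be the identity. Choose $q_k$ with $k\notin C_{q_k}$, and put $z^k=x^{\{1,\dots,k\}}$. Unrolling the induction in Section S1 gives

$$F_p(\cdot\,;x,x')=H_{p,q_K}(z^K)\,H_{q_K,q_{K-1}}(z^{K-1})\cdots H_{q_2,q_1}(z^1)\,F_{q_1}(\cdot\,;x',x'), \tag{5}$$

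where the operators are applied from right to left.

For an example, take $K=P=7$. Let $X_1$ affect $Y_1,Y_2,Y_3$, let $X_2$ affect $Y_1,Y_4,Y_5$, and let $X_3$ affect $Y_1,Y_6,Y_7$, with no other effects. Assumption 1 holds. The three causes of $Y_1$ together affect every outcome, so no negative control outcome exists for their joint effect. Theorem 1 identifies that effect nevertheless.

## 5. Discussion

Miao (2025, Section 6.2) regards joint effects of three or more treatments as not guaranteed in the nonparametric model, and attributes their identification in the linear model to linearity. Theorem 1 shows that his nonparametric assumptions already suffice. With hindsight, this could also be obtained by iterating parts (a) and (d) of his theorem. Arranging the proof around that iteration is what removes the separate cases.

The proof never uses the dimension of $U$, although completeness in a single treatment is more demanding when $U$ is a vector. The result concerns identification only. Each bridge in (5) solves an inverse problem that may be ill posed, and estimation errors may accumulate along the chain. It would be useful to know how to choose the control outcomes $q_k$ to limit this.

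## Supplementary material

### S1. Proof of Theorem 1

*Null sets.* For $k\notin C_p$, the density $f_p$ is almost everywhere equal to a function free of $x_k$. By (R1), averaging $f_p$ over all such coordinates changes it only on a null set. We may therefore take $f_p$, and hence $F_p(y;x,x')$, to depend on $x$ only through $x_{C_p}$. Also, if $\mu$ is the product of the marginal laws of the treatments, then $x^S$ has law $\mu$ when $(x,x')$ has law $\mu\otimes\mu$. An identity valid for almost every $x$ thus holds at all the points $x^S$, for almost every $(x,x')$.

Call a function a *bridge* for $(p,q)$ if it satisfies (4) and (R2).

**Lemma 1.** *For $p\neq q$, the two models have a common bridge $h_{pq}$ that is free of $x_k$ for all $k\notin C_p\cup C_q$.*

*Proof.* Start with a bridge in the first model. The treatments outside $C_p\cup C_q$ do not appear in $f_p$ or $f_q$. By Fubini's theorem, fixing them at almost any constant in the bridge therefore preserves (4) and (R2). Call the result $h$, and construct $\tilde h$ in the same way in the second model. By (A), some $x_k$ is absent from both.

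In each model, average (4) over the confounder given $X$. For almost every $y$, this gives

$$E\{h(y,Y_q,X)\mid X\}=F_p(y;X,X)=E\{\tilde h(y,Y_q,X)\mid X\},$$

where all three terms refer to the common observed law. Since $h-\tilde h$ is free of $x_k$, completeness gives $h(y,Y_q,X)=\tilde h(y,Y_q,X)$ almost surely. By (R1), $(h-\tilde h)\tilde f_q=0$ almost everywhere, so $h$ is also a bridge in the second model. ∎

*Proof of (a).* Let $k\notin C_p$. By (B), choose $q$ with $k\notin C_q\cup\tilde C_q$. If $q=p$, then $k\notin\tilde C_p$. Otherwise Lemma 1 gives

$$\tilde f_p(y\mid x,u)=\int h_{pq}(y,w,x)\,\tilde f_q(w\mid x,u)\,dw.$$

Both factors on the right are free of $x_k$, so again $k\notin \tilde C_p$. By symmetry, $C_p=\tilde C_p$. ∎

*Proof of (b).* Take $p\ne q$ and the common bridge. Evaluate (4) at $x^S$ and average over the confounder given $X=x'$. By (R2) and Fubini's theorem,

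$$F_p(y;x^S,x')=\int h_{pq}(y,w,x^S)\,F_q(w;x^S,x')\,dw, \tag{S1}$$

and the same identity holds for $\tilde F_p,\tilde F_q$. Hence, *if the models agree at $x^S$ for one outcome, they agree at $x^S$ for every outcome.*

Now use induction on $|S|$. For $S=\emptyset$ the densities are observed, so the models agree. Otherwise pick $k\in S$, and take the same $q$ as (B) supplied above, so that $k\notin C_q\cup\tilde C_q$. Then

$$F_q(\cdot\,;x^S,x')=F_q(\cdot\,;x^{S\setminus\{k\}},x')=\tilde F_q(\cdot\,;x^{S\setminus\{k\}},x')=\tilde F_q(\cdot\,;x^S,x'),$$

where the middle equality is the induction hypothesis. The models agree at $x^S$ for $Y_q$, and therefore for every outcome. ∎

*Remark.* In the three cases of the original theorem, one application of (S1) is enough. In the third case, agreement for one outcome is assumed. In the second, it holds for the unaffected outcome by part (a). In the first, an unaffected outcome exists because two treatments affect at most $P-1$ outcomes. For these cases, the bridges constructed in Lemma 1 need to satisfy (R2) only at $\emptyset$ and at the given $S$.

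### S2. Proof of Proposition 1

Given $p$, apply (A) to the pair $(1,p)$. For the resulting $k$, equation (1) gives $\Gamma_{k1}=\delta_k=\tilde\delta_k\ne0$ and $\alpha_p=\Gamma_{kp}/\Gamma_{k1}=\tilde\alpha_p$. Next, given any $k$, take $q$ from (B). Then $\delta_k=\Gamma_{kq}/\alpha_q=\tilde\delta_k$. Finally, (1) gives $\beta=\tilde\beta$. ∎

### S3. The regularity conditions cannot be dropped

This section is not used in the proofs above. It shows that, without (R1) or without (R2), identification can fail even for an intervention on a single treatment. Such interventions are covered by part (b) of Miao's Theorem 5.

*Positivity.* Suppose that the treatments are discrete, that every combination of their values has positive probability, and that $Y_p$ is not constant. If (R1) fails, there are $x,x'$ differing in one coordinate and a set $B$ such that

$$\Pr(U\in B\mid X=x)=0<\Pr(U\in B\mid X=x').$$

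For $u\in B$, redefine $Y_p(x,u,\cdot)$ to be one constant in the first model and a different constant in the second. The law of $(X,U,Y)$ is unchanged, and so are Assumptions 1 and 2, read as almost sure statements. The two models give $Y_p(x)$ different laws conditional on $X=x'$.

*Absolute convergence.* Take $K=P=3$, and let $X$ have any law with support $\{0,1,\dots\}^3$. Let $U$ take values in $\{0,1,\dots\}$, and put $W=\max(U-\xi,0)$, where $\xi$ is an independent Bernoulli$(2/3)$ variable. Define

$$Y_2=Y_3=W,\qquad Y_1=\begin{cases}U,&X_1=0,\\ W,&X_1\geq1.\end{cases}$$

Given $X=x\neq x^*=(1,0,0)$, let $U$ be Poisson with mean $\theta=1/(1+x_1+x_2+x_3)$ in both models. Given $X=x^*$, let its mass function in the two models be

$$2^{-u-1}\pm\sigma(u)/4,\qquad \sigma(0)=1/3,\quad \sigma(u)=(-1/2)^u\ \ (u\geq1).$$

Both are strictly positive and sum to one, so (R1) holds. The only causal effect is that of $X_1$ on $Y_1$, so Assumption 1 holds.

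The matrix $A(u,w)=\Pr(W=w\mid U=u)$ is lower triangular with nonzero diagonal, and is therefore invertible on sequences. When $x_1=0$ and $q=2,3$, take $h_{1q}(y,w,x)=A^{-1}(w,y)$ and $h_{q1}(y,w,x)=A(w,y)$. In all other cases take $h_{pq}(y,w,x)=1\{w=y\}$. These functions satisfy (4). Since $|A^{-1}(w,y)|\le3\cdot2^w$, they have moments of all orders under the observed law.

For completeness, fix $x_{\bar k}$ and suppose that $E\{g(Y_p,x_{\bar k})\mid X=x\}=0$ for all $x_k$. Letting $x_k\to\infty$ shows that the power series $\sum_u\phi(u)\theta^u/u!$ vanishes along a sequence $\theta\to0$, where $\phi$ is either $g$ or $Ag$. Hence $\phi=0$ and $g=0$.

Finally, $\sigma(0)+2\sigma(1)/3=0$ and $\sigma(w)/3+2\sigma(w+1)/3=0$ for $w\ge1$. Thus $\sum_u\sigma(u)A(u,w)=0$ for every $w$. At $X=x^*$ all three outcomes equal $W$, so the two models have the same observed law. Yet $Y_1(0,0,0)=U$ has different laws given $X=x^*$. The only hypothesis that fails is (R2): the bridge grows like $2^w$, while the mass function of $W$ given $X=x^*$ decays like $2^{-w}$.

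## References

Hill, A. B. (1965). The environment and disease: association or causation? *Proceedings of the Royal Society of Medicine* 58, 295–300.

Kang, H., A. Zhang, T. T. Cai, and D. S. Small (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *Journal of the American Statistical Association* 111, 132–144.

Miao, W. (2025). Leveraging specificity for causal inference in observational studies. arXiv:2506.18469.

Miao, W., Z. Geng, and E. J. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Miao, W., W. Hu, E. L. Ogburn, and X.-H. Zhou (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *Journal of the American Statistical Association* 118, 1953–1967.

Miao, W., X. Shi, Y. Li, and E. J. Tchetgen Tchetgen (2024). A confounding bridge approach for double negative control inference on causal effects. *Statistical Theory and Related Fields* 8, 262–273.

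Newey, W. K. and J. L. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71, 1565–1578.

Rakshit, P., X. Shi, and E. Tchetgen Tchetgen (2025). Adaptive proximal causal inference with some invalid proxies. arXiv:2507.19623.

Wang, J., Q. Zhao, T. Hastie, and A. B. Owen (2017). Confounder adjustment in multiple hypothesis testing. *Annals of Statistics* 45, 1863–1894.

Wu, Y., M. Liu, J. Yan, Y. Fu, S. Wang, Y. Wang, and X. Sun (2023). The blessings of multiple treatments and outcomes in treatment effect estimation. arXiv:2309.17283.

Ying, A., W. Miao, X. Shi, and E. J. Tchetgen Tchetgen (2023). Proximal causal inference for complex longitudinal studies. *Journal of the Royal Statistical Society, Series B* 85, 684–704.
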